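# Exact Information Rate for Bayesian Restoration of a Two-Dimensional Layered Markov Field in Gamma Noise

Claude

*Autonomous unpublished manuscript*

*Abstract*— The information that a noisy image carries about a two-dimensional stratified medium is computed exactly in the following model. Layer boundaries are unbroken lattice paths that never touch. Their law is the stationary Markov random field of maximum entropy with prescribed density and dip. Each site is observed, without blur, through a gamma variable of shape $\alpha$ on a boundary and $\alpha+1$ elsewhere. For every nondegenerate density and dip and every $\alpha>0$, the mutual information per site is an explicit integral of elementary functions. The proof converts a Yang–Baxter identity into a differential equation for the information rate, and solves that equation. The result is then applied to white Gaussian noise, in the limit where the signal-to-noise ratio and the boundary density vanish proportionally. In that limit the performance of optimal multichannel restoration is obtained in closed form, and single-channel restoration is shown to gain nothing over the prior.

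*Index Terms*— Hidden Markov random fields, information rate, Bayesian estimation, stratified media, lozenge tilings, Yang–Baxter equation.

## I. INTRODUCTION

Markov random fields (MRF's) are used as priors in image restoration because neighboring sites inform one another. For stratified media, Idier and Goussard [1] expressed this through location variables, which mark the layer boundaries, and hidden transition variables, which link them from column to column. In their simulations, joint processing of the columns clearly outperformed separate processing. Their estimator was suboptimal and broke down in strong noise, so the experiments leave a basic question open: how much can be recovered from a noisy layered image, and how much of it is due to lateral continuity?

The natural measure is the mutual information per site between the medium and the data. Even for hidden Markov chains it generally has only an implicit expression [2]. In the plane it has been approached numerically [3] or in limiting regimes [4]. Exact solutions of related problems rely on mean-field or tree structure [5], [6]. Lattice studies of path tracking, such as [6] and [7], concern a single path.

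A second body of work solves models of paths in an *independent* random environment. It includes the log-gamma polymer [8], the gamma-disordered Aztec diamond of Duits and Van Peski [9], and the replica analysis of noncrossing lines by Emig and Kardar [10]. There the environment contains no signal, and the basic quantity is $E\log Z$ for a partition function $Z$. In restoration the data are generated by the hidden paths, and the relevant quantity is $E[Z\log Z]/EZ$.

This paper computes the information rate for a stationary field with a positive density of interacting boundaries, observed in gamma noise. We know of no earlier closed form, valid at all noise levels, for a nondegenerate planar hidden MRF. We keep the location and transition variables of [1], but the prior is different: junctions and breaks are excluded, and the requirement of Bernoulli columns is replaced by maximum entropy.

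The local identity behind the proof is Lusztig's transformation [11]. Its compatibility with gamma laws is known [12] and is closely related to the mechanisms of [8] and [9]. Drawing macroscopic conclusions from such identities is in the spirit of [13]–[15], and our test surfaces are solutions of the complex Burgers equation of [16]. The form of the answer was suggested by a formal expansion, around one replica, of Bethe equations like those of [10]. The proof uses no replicas. Its new steps are a linear differential identity for the information rate and a uniqueness theorem for that identity.

Section II describes the model and establishes the formula. Section III treats Gaussian noise and compares multichannel with single-channel restoration. Section IV concludes. The longer proofs are in Appendices A–D.

## II. INFORMATION RATE OF THE LAYER BOUNDARY MODEL

### A. Problem Statement and Basic Constraints

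A site $v=(v_1,v_2)\in\mathbb Z^2$ has lateral position $v_1+v_2$ and depth $v_2-v_1$. A *column* consists of the sites with a given lateral position. The binary *location variable* $Q_v$ indicates a boundary at $v$. The binary *transition variables* $T^1_v$ and $T^2_v$ indicate a boundary descending from $v-e_2$ to $v$, and ascending from $v-e_1$ to $v$, respectively. The prior is defined by three constraints.

1) Boundaries are unbroken and do not touch:
$$Q_v=T^1_v+T^2_v=T^1_{v+e_2}+T^2_{v+e_1}.$$

2) The field is stationary, with $P(T^k_v=1)=\mu_k>0$ and boundary density $\lambda=\mu_1+\mu_2<1$.

3) The entropy per site is maximal subject to 1) and 2).

Given the field, the observations $Y_v$ are independent, with
$$Y_v\sim\mathrm{Gamma}(\alpha+V_v),\qquad V_v=1-Q_v. \tag{1}$$
Here $\mathrm{Gamma}(\alpha)$ has density $y^{\alpha-1}e^{-y}/\Gamma(\alpha)$. The channel becomes noiseless as $\alpha\to0$, and its signal-to-noise ratio (SNR) is about $1/\alpha$ for large $\alpha$. With $\Lambda_n=\{0,\dots,n-1\}^2$ and natural logarithms, the *information rate* is
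$$\mathcal I=\lim_{n\to\infty}n^{-2}I(Q_{\Lambda_n};Y_{\Lambda_n}). \tag{2}$$

### B. Markovian Structure

By constraint 1), there is an integer *height function* $h$, unique up to a constant, such that
$$h(v+e_1)-h(v)=T^1_v,\qquad h(v+e_2)-h(v)=1-T^2_v.$$
We identify the site $v$ with the cell $v+[0,1]^2$, and note that $V_v=h(v+e_2)-h(v+e_1)$. A function $h$ arises in this way if and only if its increments along $e_1$ and $e_2$ lie in $\{0,1\}$ and all $V_v\ge0$. Such functions are called *admissible*. They are the height functions of lozenge tilings.

A stationary law $\nu$ has a *slope* $\theta(\nu)$, the pair of mean increments, which lies in $\Theta=\{0\le\theta_1\le\theta_2\le1\}$. Constraint 2) means $\theta=(\mu_1,1-\mu_2)$. The entropy per site $\mathrm{ent}(\nu)$ is upper semicontinuous in $\nu$. Put
$$S(\theta)=\frac{\mathrm L(\pi\theta_1)+\mathrm L(\pi\theta_2-\pi\theta_1)+\mathrm L(\pi-\pi\theta_2)}{\pi},\qquad \mathrm L(x)=-\int_0^x\log(2\sin t)\,dt.$$
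This function is continuous on $\Theta$, vanishes on its boundary, and is smooth and strictly concave in its interior. We use three known facts about lozenge tilings [17]–[20].

**F1)** One has $\mathrm{ent}(\nu)\le S(\theta(\nu))$. For each interior $\theta$, exactly one stationary law $P_\theta$ of slope $\theta$ attains equality. It is an MRF: given the heights outside a finite set, all admissible completions are equally likely.

**F2)** Let $g$ be smooth on $[0,1]^2$, with gradient in the interior of $\Theta$. The number of admissible functions on $[0,n]^2$ equal to $\lfloor ng(v/n)\rfloor$ on the boundary is at least $\exp\big(n^2\int S(\nabla g)-o(n^2)\big)$.

**F3)** Under $P_\theta$, the boundary sites in a column form the determinantal process with kernel $\sin(\pi\lambda(j-k))/(\pi(j-k))$.

The prior is thus $P_\theta$, and we write (2) as $\mathcal I(\theta,\alpha)$.

### C. The Exact Formula

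**Theorem 1:** Let $\mu_1,\mu_2>0$, $\lambda=\mu_1+\mu_2<1$ and $\alpha>0$. Define
$$r=\frac{2\alpha}{\cot\pi\mu_1+\cot\pi\mu_2},\qquad d_k=r\cot\pi\mu_k .$$
For the prior 1)–3) and the channel (1), the limit (2) exists, and
$$\boxed{\;\mathcal I=\frac{\lambda(1-\lambda)}{2\alpha}-\frac1\pi\int_0^\infty\frac{d\tau}{(e^{2\pi\tau}-1)(\alpha^2+\tau^2)}\int_{\tau+|r-\tau|}^{r+2\tau}\sum_{k=1}^2\frac{\alpha u+d_k\tau}{u^2+d_k^2}\,du.\;} \tag{3}$$

The inner integral is elementary. The proof occupies the next two subsections.

### D. Complex Parametrization

Let $a<b$ be real, let $\alpha=b-a$, and let $z=\xi+i\eta$ range over the upper half-plane $\mathbb H$. The map
$$\theta_{ab}(z)=\tfrac1\pi\big(\arg(z-a),\ \arg(z-b)\big)$$
is a diffeomorphism onto the interior of $\Theta$. The triangle $a,b,z$ has angles $\pi\mu_1,\pi\mu_2,\pi(1-\lambda)$. Hence $r=2\eta$, $d_1=2(\xi-a)$ and $d_2=2(b-\xi)$.

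Denote by $I_{ab}(z)$, $S_{ab}(z)$ and $p_{ab}(z)$ the values of $\mathcal I(\theta,\alpha)$, $S(\theta)$ and $\theta_2-\theta_1$ at $\theta=\theta_{ab}(z)$. The law of sines gives
$$\nabla S(\theta_{ab}(z))=\Big(\log\frac{\alpha}{|z-b|},\ \log\frac{|z-a|}{\alpha}\Big). \tag{4}$$
Since both components of $\theta_{ab}$ are harmonic, it follows that
$$-\Delta S_{ab}=w_{ab},\qquad w_{ab}(z)=\frac{2\alpha\eta}{\pi|z-a|^2|z-b|^2}.$$
For a function $k\ge0$ on $(0,\infty)$, define the Green potential
$$\mathcal G_{ab}[k](z)=\frac1{2\pi}\int_{\mathbb H}\log\Big|\frac{z-\bar\zeta}{z-\zeta}\Big|\;k(\operatorname{Im}\zeta)\,w_{ab}(\zeta)\,d^2\zeta .$$
Then
$$S_{ab}=\mathcal G_{ab}[1],\qquad \frac{p_{ab}(1-p_{ab})}{2\alpha}=\mathcal G_{ab}\Big[\frac1{2\pi\eta}\Big]. \tag{5}$$
Indeed, both left sides are bounded, nonnegative and superharmonic, and tend to zero at every boundary point other than $a$ and $b$. By the Riesz decomposition, each is the potential of minus its Laplacian. For the second, this is $|\nabla p_{ab}|^2/\alpha=w_{ab}/(2\pi\eta)$.

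We shall show that noise modifies the first identity in (5) by a weight:
$$I_{ab}=\mathcal G_{ab}[\kappa],\qquad \kappa(\eta)=\frac1{2\pi\eta}-\frac2{e^{4\pi\eta}-1}. \tag{6}$$
Here $1-\kappa(\eta)$ is the Langevin function $\coth x-1/x$ at $x=2\pi\eta$. In particular, $0<\kappa<1$.

### E. Characterization of the Information Rate

Let $\psi=\Gamma'/\Gamma$ and $c(\alpha)=\psi(\alpha+1)-\log\alpha$. This is the relative entropy of $\mathrm{Gamma}(\alpha+1)$ with respect to $\mathrm{Gamma}(\alpha)$. Binet's second formula for $\psi$ can be written
$$c(\alpha)=\int_0^\infty\frac{4\eta\,\kappa(\eta)}{\alpha^2+4\eta^2}\,d\eta . \tag{7}$$
For $a_1<a_2<a_3$, write $\sum^\pm X_{ab}=X_{a_1a_2}+X_{a_2a_3}-X_{a_1a_3}$. Let $\partial=\frac12(\partial_\xi-i\partial_\eta)$.

**Proposition 1:** The limit (2) exists, is continuous in $\theta$ on the interior of $\Theta$, and lies between $0$ and $S(\theta)$.

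*Proof:* See Appendix A.

**Proposition 2:** For all $a_1<a_2<a_3$, in the sense of distributions on $\mathbb H$,
$$\sum\nolimits^\pm(z-a)(z-b)\,\partial I_{ab}=\frac1{2\pi i}\sum\nolimits^\pm(b-a)\,c(b-a). \tag{8}$$

*Proof:* See Appendices B and C.

**Proposition 3:** Let $(I_{ab})_{a<b}$ be any family of continuous functions satisfying (8), $0\le I_{ab}\le S_{ab}$, and $I_{a+t,b+t}(z+t)=I_{ab}(z)$ for all real $t$. Then (6) holds.

*Proof:* See Appendix D.

*Proof of Theorem 1:* The three propositions give (6). By (5), the first term of $\kappa$ contributes $\lambda(1-\lambda)/(2\alpha)$.

For the second term, integrate along the line $\operatorname{Im}\zeta=\tau/2$. If $\operatorname{Im}z'\ge0$, closing the contour in the lower half-plane gives
$$\int_{\mathbb R}\log|z'-x|\;w_{ab}\big(x+\tfrac{i\tau}2\big)\,dx=2\operatorname{Re}\Big[\frac{\log(z'-a+i\tau/2)}{\alpha+i\tau}+\frac{\log(z'-b+i\tau/2)}{\alpha-i\tau}\Big].$$
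The Green kernel requires $1/(2\pi)$ times the difference of this expression at $z'=\xi+i(r+\tau)/2$ and at $z'=\xi+i|r-\tau|/2$. With $u=2\operatorname{Im}z'+\tau$, the result is
$$\frac1\pi\int_{\tau+|r-\tau|}^{r+2\tau}\sum_k\operatorname{Re}\frac{i}{(\alpha+i\tau)(d_k+iu)}\,du .$$
Multiplying by $2/(e^{2\pi\tau}-1)$ and integrating against $d\tau/2$ yields (3). ∎

### F. Additional Properties

*1) Residual uncertainty:* The location variables and the boundary heights determine $h$ in a box. The conditional entropy per site of the medium given the data is therefore $S-\mathcal I=\mathcal G_{ab}[1-\kappa]$.

*2) Absence of a noise threshold:* By scaling, $\mathcal I(\theta,\alpha)=\mathcal G_{01}[\kappa(\alpha\,\cdot)](z)$, where $z$ depends only on $\theta$. The function $\kappa$ is holomorphic and bounded in the sector $|\arg\eta|<\pi/4$, and $\kappa(0+)=1$. Hence $\mathcal I$ is real analytic in $\alpha>0$ and tends to $S$ as $\alpha\to0$.

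*3) Tractability:* In a box with given boundary heights, the posterior is proportional to $\prod_vY_v^{V_v}$. This is a planar dimer model, so its marginals are computable in polynomial time by Kasteleyn's method [20].

## III. APPLICATION TO RESTORATION IN GAUSSIAN NOISE

### A. Multichannel and Single-Channel Restoration

Keep the prior, and let $Y_v=\sqrt s\,Q_v+N_v$, where the $N_v$ are independent standard normal variables. The optimal multichannel estimate is $\hat Q=P(Q_0=1\mid Y)$. The optimal single-channel estimate $\hat Q^{\rm col}$ uses only the column of the origin.

We measure performance by the *gain* $E\hat Q^2/\lambda^2$. Since $E\hat Q^2=\lambda E[\hat Q\mid Q_0=1]$, this is the mean factor by which the data raise the probability of a true boundary site. The minimum mean-square error is $\lambda-E\hat Q^2$.

**Theorem 2:** Let $s\to0$ with $\mu_k/s\to m_k\in(0,\infty)$, and put $\rho=4\pi^2m_1m_2/(m_1+m_2)$. Then
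$$\frac{E\hat Q^2}{\lambda^2}\longrightarrow\gamma(\rho)=1+\frac{4\pi^2}{3\rho}-\frac2{\rho^2}\int_0^\rho\frac{t(2\rho-3t)}{e^t-1}\,dt, \tag{9}$$
whereas $E(\hat Q^{\rm col})^2/\lambda^2\to1$.

Density, dip and SNR thus enter only through $\rho$. One has $\gamma(\rho)>1+2\pi^2/(3\rho)$, so the advantage of multichannel processing is unbounded as $\rho\to0$.

### B. Comparison of Channels

Consider a memoryless channel with output law $M_q$ when $Q_v=q$. Define
$$\phi(p)=D\big((1-p)M_0+pM_1\,\big\|\,M_0\big),\qquad \mathcal D_n=D\big(P_{Y_{\Lambda_n}}\,\big\|\,M_0^{\otimes\Lambda_n}\big).$$
Then $\mathcal D_n=n^2\lambda\phi(1)-I(Q_{\Lambda_n};Y_{\Lambda_n})$. The next lemma is a variant of the classical comparison argument of [21].

**Lemma 1:** If two channels satisfy $\phi\le\tilde\phi$ on $[0,1]$, then $\mathcal D_n\le\tilde{\mathcal D}_n$.

*Proof:* Change the channel one site at a time. By the chain rule, the divergence equals that of the observations other than $Y_v$, plus $E\,\phi\big(P(Q_v=1\mid Y_u,\ u\ne v)\big)$. Only the function $\phi$ in the last term depends on the channel at $v$. ∎

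Let $L=dM_1/dM_0$. For $x\ge-1$ one has $(1+x)\log(1+x)-x=x^2/2+O(|x|^3)$. Therefore
$$\phi(p)=\tfrac12p^2\,E_{M_0}(L-1)^2+O\big(p^3E_{M_0}|L-1|^3\big).$$
Uniformly in $p$, this is $\frac12sp^2(1+O(s^{1/2}))$ for the Gaussian channel. For channel (1), where $L=\alpha/Y$, it is $\frac12\alpha^{-1}p^2(1+O(\alpha^{-1/2}))$. For fixed $\epsilon\in(0,1)$ and small $s$, the Gaussian divergence therefore lies between the gamma divergences with $\alpha=(1\pm\epsilon)/s$.

### C. Proof of Theorem 2

*1) Gamma channel:* Let $\alpha\to\infty$ with $\alpha\mu_k\to m_k$, and put $\delta=4m_1m_2/(m_1+m_2)^2$. Then
$$r\to r_0=\frac\rho{2\pi},\qquad \alpha\lambda\to\frac{\rho}{\pi^2\delta},\qquad \sum_k\frac\alpha{d_k}\to\frac2\delta,\qquad \sum_k\frac{\alpha^2}{d_k^2}\to\frac4{\delta^2}-\frac2\delta .$$
Let $B$ be the term subtracted in (3). By dominated convergence,
$$\alpha^3B\to\frac1{\pi\delta^2}\int_0^\infty\frac{(16-4\delta)r_0\tau-8\tau(r_0-\tau)_+}{e^{2\pi\tau}-1}\,d\tau .$$
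Also $\phi(1)=\log\alpha-\psi(\alpha)=\frac1{2\alpha}+\frac1{12\alpha^2}+O(\alpha^{-4})$. The rate $\mathcal D=\lim n^{-2}\mathcal D_n$ is therefore $\frac{\lambda^2}{2\alpha}+\frac\lambda{12\alpha^2}+B+o(\alpha^{-3})$. Using $\int_0^\infty\tau(e^{2\pi\tau}-1)^{-1}d\tau=1/24$, we obtain
$$\alpha^3\mathcal D\to\frac{\Xi(\rho)}{\pi^4\delta^2},\qquad \Xi(\rho)=\frac{\rho^2}2+\frac{\pi^2\rho}3-\int_0^\rho\frac{t(\rho-t)}{e^t-1}\,dt. \tag{10}$$

*2) Gaussian channel:* For a fixed prior, $q(s)=E\hat Q^2$ is nondecreasing in $s$. The I-MMSE identity [22] gives
$$\mathcal D_n'(s)=\tfrac12\sum_{v\in\Lambda_n}E\big(E[Q_v\mid Y_{\Lambda_n}]\big)^2.$$
By stationarity and martingale convergence, $\mathcal D(s)=\frac12\int_0^sq$.

By Section III-B, (10) and the continuity of $\Xi$, for every $u>0$,
$$s^{-3}\mathcal D(us)\to u^3\,\Xi(\rho/u)/(\pi^4\delta^2).$$
The left side is convex in $u$ and the limit is differentiable, so the one-sided derivatives at $u=1$ converge. Hence $q(s)/\lambda^2\to2(3\Xi-\rho\Xi')/\rho^2$, which is (9).

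*3) One column:* Restrict the data to a finite interval of the column. By F3), the prior probability of a set $A$ of boundary sites is proportional to the principal minor $\det M_A$ of a positive definite matrix $M$. Conditioning on the data multiplies $M$ on both sides by a positive diagonal matrix. The posterior is therefore determinantal, with a real symmetric kernel $0\le K\le1$.

Since $\sum_vK_{0v}^2\le K_{00}$, the innovation representation of the posterior mean gives
$$\frac d{ds}EK_{00}^2=\sum_vE\operatorname{Cov}(Q_0,Q_v\mid Y)^2\le E\Big[K_{00}^2+\sum_{v\ne0}K_{0v}^4\Big]\le2EK_{00}^2 .$$
Letting the interval grow yields $\lambda^2\le E(\hat Q^{\rm col})^2\le\lambda^2e^{2s}$. ∎

## IV. CONCLUSION

For maximum entropy layered fields in gamma noise, the information rate and the residual uncertainty have been determined at every noise level. For sparse, faint boundaries in Gaussian noise, the advantage of multichannel restoration, observed experimentally in [1] for a related model, is given by the explicit function (9).

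The results do not cover boundaries that branch or end, blurring by a wavelet, or Gaussian noise at a fixed SNR. Each of these departs from the setting of the local identity in Appendix B and remains open.

## APPENDIX A
## PROOF OF PROPOSITION 1

For admissible $h$, let $h'$ be uniform among the admissible functions on $[0,\ell]^2$ that agree with $h$ on the boundary. Let $j_\ell(h)$ be $\ell^{-2}$ times the mutual information between $h'$ and its observations. This is a bounded local function of the increments of $h$.

Consider a random admissible function on one $n\times n$ square, or on three such squares meeting along their sides, with $\alpha$ constant on each. Suppose that, given the heights on the sides, the restrictions to the squares are independent and uniform. We claim that
$$I(h;Y)=\sum_vE\,j_\ell(h(v+\cdot))+O(n^2/\ell+n\ell), \tag{A.1}$$
where the sum runs over all $\ell\times\ell$ blocks contained in one of the squares.

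Fix one of the $\ell^2$ offsets of a grid of mesh $\ell$. Let $X$ consist of the increments along all edges not interior to a complete block. Then
$$I(h;Y)=I(X;Y)+I(h;Y\mid X).$$
The first term is at most $H(X)=O(n^2/\ell+n\ell)$. Given $X$, the complete blocks are independent and uniform, so the second term is the sum of $\ell^2Ej_\ell$ over them. Averaging over the offsets proves (A.1).

By F1), this applies to $P_\theta$, and $I(h;Y)=I(Q;Y)$. So (2) exists and differs from $P_\theta(j_\ell)$ by $O(1/\ell)$, uniformly in $\theta$. Upper semicontinuity of entropy and the uniqueness in F1) show that $\theta\mapsto P_\theta$ is weakly continuous. Hence $\mathcal I$ is continuous. Finally, $I(h;Y)\le H(h)$ gives $\mathcal I\le S$. ∎

## APPENDIX B
## AN IDENTITY BETWEEN TWO RESTORATION PROBLEMS

Fix $a_1<a_2<a_3$, and consider a surface made of unit cells of $\mathbb Z^3$. For a cell $f=v+[0,1]e_k+[0,1]e_l$ with $k<l$, set
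$$\alpha_f=a_l-a_k,\qquad V_f=h(v+e_l)-h(v+e_k).$$
An integer function $h$ on the vertices is admissible if its increments along positively directed edges lie in $\{0,1\}$ and all $V_f\ge0$. For prescribed boundary heights, let
$$Z(y)=\sum_h\prod_fy_f^{V_f}.$$

Give $h$ the prior $\prod_f\alpha_f^{V_f}/Z(\alpha)$, and observe independent $Y_f\sim\mathrm{Gamma}(\alpha_f+V_f)$. Let $E_0$ refer to independent $Y_f\sim\mathrm{Gamma}(\alpha_f)$. Relative to this reference law, the conditional density of $Y$ given $h$ is $\prod_f(y_f/\alpha_f)^{V_f}$. Its marginal density is thus $\tilde Z=Z(y)/E_0Z$, and
$$E_0[\tilde Z\log\tilde Z]=\sum_fc(\alpha_f)\,EV_f-I(h;Y). \tag{B.1}$$

Split the boundary of the cube $[0,1]^3$ into
$$\Sigma=\{x_1=0\}\cup\{x_2=1\}\cup\{x_3=0\},\qquad \Sigma'=\{x_1=1\}\cup\{x_2=0\}\cup\{x_3=1\}.$$
These surfaces have the same boundary. The map $x\mapsto(x_1+x_2,\,x_2+x_3)$ projects each bijectively onto the same hexagon. It sends every pair $(e_k,e_l)$ with $k<l$ to a positively oriented basis.

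**Lemma 2:** For the same boundary heights, the partition functions of $n\Sigma$ and $n\Sigma'$ have the same law under $E_0$. Consequently (B.1) has the same value on both surfaces.

*Proof:* First let $n=1$. Write $h_1=h(e_1)$, $h_{12}=h(e_1+e_2)$, and so on. Let $y_{kl}$ and $y'_{kl}$ be the weights on $\Sigma$ and $\Sigma'$. Both partition functions vanish unless the boundary increments lie in $\{0,1\}$, $h_1\le h_3$ and $h_{12}\le h_{23}$. In that case
$$Z=\sum_{h_2}y_{12}^{h_2-h_1}\,y_{23}^{h_3-h_2}\,y_{13}^{h_{23}-h_{12}},\qquad Z'=\sum_{h_{13}}(y'_{13})^{h_3-h_1}(y'_{23})^{h_{13}-h_{12}}(y'_{12})^{h_{23}-h_{13}},$$
where
$$\max(h_1,h_{23}-1)\le h_2\le\min(h_3,h_{12}),\qquad \max(h_3,h_{12})\le h_{13}\le\min(h_1+1,h_{23}).$$
With $h_1=0$, the possible cases are as follows.

| $(h_3,h_{12},h_{23})$ | $Z$ | $Z'$ |
|---|---|---|
| $(0,0,0)$, $(0,1,1)$ | $1$ | $1$ |
| $(0,0,1)$ | $y_{13}$ | $y'_{12}+y'_{23}$ |
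| $(1,1,1)$ | $y_{12}+y_{23}$ | $y'_{13}$ |
| $(1,0,1)$ | $y_{23}y_{13}$ | $y'_{23}y'_{13}$ |
| $(1,1,2)$ | $y_{12}y_{13}$ | $y'_{12}y'_{13}$ |

Thus $Z=Z'$ for all boundary heights simultaneously if
$$y'_{13}=y_{12}+y_{23},\qquad y'_{12}=\frac{y_{12}\,y_{13}}{y_{12}+y_{23}},\qquad y'_{23}=\frac{y_{23}\,y_{13}}{y_{12}+y_{23}} .$$
Under the reference law, $y_{12}+y_{23}$ is $\mathrm{Gamma}(a_3-a_1)$ and is independent of $y_{12}/(y_{12}+y_{23})$. The substitution keeps this ratio and exchanges the sum with $y_{13}$, which has the same law. It therefore preserves the reference law.

For general $n$, move the surface across the unit cubes $v+[0,1]^3$ in lexicographic order of $(v_1,-v_2,v_3)$. Each move replaces $v+\Sigma$ by $v+\Sigma'$. The vertex removed is interior and belongs only to those three cells. By the case $n=1$, each move preserves the law of the whole partition function. ∎

## APPENDIX C
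## PROOF OF PROPOSITION 2

We apply Lemma 2 to boundary heights for which the local slope varies in a known way. Suppose that $\Phi:[0,1]^3\to\mathbb C$ and $z:[0,1]^3\to\mathbb H$ are smooth and satisfy
$$\partial_k\Phi(x)=\log(z(x)-a_k),\qquad k=1,2,3. \tag{C.1}$$
Put $g=\operatorname{Im}\Phi/\pi$ and $R=\operatorname{Re}\Phi$. On a face parallel to $(e_k,e_l)$, the gradient of $g$ is $\theta(x)=\theta_{a_ka_l}(z(x))$. Prescribe the heights $\lfloor ng(v/n)\rfloor$ on the common boundary of $n\Sigma$ and $n\Sigma'$.

**Lemma 3:** Under the prior on either surface, for every face $F$ and every local function $\varphi$ of the increments,
$$n^{-2}\sum_{v\in nF}E\,\varphi(h(v+\cdot))\to\int_FP_{\theta(x)}(\varphi)\,dx .$$
Terms that do not fit inside $nF$ are omitted.

*Proof:* For stationary $\nu$ and interior $\theta$, define the defect
$$\operatorname{def}(\nu,\theta)=S(\theta)+\nabla S(\theta)\cdot(\theta(\nu)-\theta)-\mathrm{ent}(\nu).$$
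It is lower semicontinuous. By F1) and strict concavity, it is nonnegative and vanishes only if $\nu=P_\theta$. By compactness, for each $\epsilon>0$ there is $M$ such that
$$|\nu(\varphi)-P_\theta(\varphi)|\le\epsilon+M\operatorname{def}(\nu,\theta) \tag{C.2}$$
for all $\nu$ and all $\theta$ in the range of $\theta(x)$.

Consider $\Sigma$; the other surface is treated identically. Divide each face into $m^2$ equal squares $C$, and let $\theta_C$ be the value of $\theta(x)$ at the center of $C$. From any subsequence of $n$, extract a further one with two properties:

- For all $m$ and $C$, the law of the increments, averaged over shifts in $nC$, converges to a stationary law $\nu_C$.
- The interpolated mean height $Eh(nx)/n$ converges uniformly to a Lipschitz function $\bar g$.

Then $\theta(\nu_C)$ is the average of $\nabla\bar g$ over $C$, and $u=\bar g-g$ vanishes on the boundary of $\Sigma$.

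On each face, with its own $\alpha$, put $\sigma(\theta)=S(\theta)+(\theta_2-\theta_1)\log\alpha$. Restrict $Z(\alpha)$ to functions equal to $\lfloor ng(v/n)\rfloor$ on the sides of all three faces. This fixes $\sum V_f$ on each face, by telescoping. Hence F2) gives
$$\liminf n^{-2}\log Z(\alpha)\ge\int_\Sigma\sigma(\theta(x))\,dx .$$
On the other hand, $\log Z(\alpha)=H(h)+\sum_fEV_f\log\alpha_f$. By subadditivity and concavity of entropy, $\limsup n^{-2}H(h)\le m^{-2}\sum_C\mathrm{ent}(\nu_C)$. Therefore
$$\limsup n^{-2}\log Z(\alpha)\le m^{-2}\sum_C\big[\sigma(\theta_C)+\nabla\sigma(\theta_C)\cdot(\theta(\nu_C)-\theta_C)-\operatorname{def}(\nu_C,\theta_C)\big].$$
Combining the two bounds,
$$m^{-2}\sum_C\operatorname{def}(\nu_C,\theta_C)\le\int_\Sigma\nabla\sigma(\theta(x))\cdot\nabla u\,dx+O(1/m).$$

By (4) and (C.1), $\nabla\sigma(\theta(x))=(-\partial_lR,\partial_kR)$. The orientations $(e_k,e_l)$ of the three faces are coherent. The last integral is thus $\int_\Sigma dR\wedge du$, which vanishes by Stokes' theorem. Now average (C.2) over the squares in $F$, and let $m\to\infty$ and then $\epsilon\to0$. ∎

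Put $f_{ab}=c(b-a)\,p_{ab}-I_{ab}$, and abbreviate $f_{a_ka_l}$ to $f_{kl}$. The priors on both surfaces satisfy the hypothesis of (A.1), because $\sum V_f$ on a face is determined by the heights on its sides. Apply Lemma 3 to $V_0$ and to $j_\ell$, and let $\ell\to\infty$. This shows that $n^{-2}$ times (B.1) converges to the sum of $\int_Ff_{kl}(z(x))\,dx$ over the three faces. Lemma 2 then gives
$$\iint\big[f_{12}\circ z\big]_{x_3=0}^{x_3=1}+\iint\big[f_{23}\circ z\big]_{x_1=0}^{x_1=1}-\iint\big[f_{13}\circ z\big]_{x_2=0}^{x_2=1}=0, \tag{C.3}$$
each integral being over the two remaining coordinates.

It remains to choose $z(x)$. Let $\chi$ be a real test function on $\mathbb H$, and set $A_x(z)=\sum_kx_k/(z-a_k)$. For small complex $\epsilon\ne0$ and $z_0\in\operatorname{supp}\chi$, the equation
$$z-\epsilon A_x(z)=z_0$$
has a unique solution $z(x)$ near $z_0$, which is smooth in $x$. It is a critical point in $z$ of $\sum_kx_k\log(z-a_k)-(z-z_0)^2/(2\epsilon)$. The critical value $\Phi(x)$ therefore satisfies (C.1).

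For continuous real $f$, the change of variables from $z_0$ to $z$ gives, uniformly in $x$,
$$\begin{aligned}\int\chi(z_0)f(z(x))\,d^2z_0&=\int f(z)\,\chi(z-\epsilon A_x)\,|1-\epsilon A_x'|^2\,d^2z\\&=\int f\chi-2\operatorname{Re}\Big[\epsilon\int f\,\partial(\chi A_x)\Big]+O(|\epsilon|^2).\end{aligned}$$
Integrate (C.3) against $\chi(z_0)$, and let $\epsilon\to0$ along the real and imaginary axes. Since $A_x$ is linear in $x$, we obtain
$$\frac{\partial f_{12}}{z-a_3}+\frac{\partial f_{23}}{z-a_1}-\frac{\partial f_{13}}{z-a_2}=0$$
in distributions. Multiply by $\prod_k(z-a_k)$ and use $(z-a)(z-b)\,\partial p_{ab}=(b-a)/(2\pi i)$. This gives (8). ∎

## APPENDIX D
## PROOF OF PROPOSITION 3

*1) Reduction to one unknown distribution:* Define the real distributions
$$M_{kl}=|z-a_k|^2|z-a_l|^2\,\Delta I_{a_ka_l}.$$
Apply $\bar\partial$ to (8) and multiply by $\prod_k(\bar z-a_k)$:
$$(\bar z-a_3)M_{12}+(\bar z-a_1)M_{23}-(\bar z-a_2)M_{13}=0 .$$
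The imaginary part gives $M_{13}=M_{12}+M_{23}$. The real part then gives $(a_3-a_2)M_{12}=(a_2-a_1)M_{23}$. Hence $M_{kl}/(a_l-a_k)$ is the same for the three pairs.

As the triple is arbitrary, there is a single distribution $K$ such that
$$-\Delta I_{ab}=K\,w_{ab}\qquad\text{for all }a<b. \tag{D.1}$$
By the translation hypothesis, $K$ is a distribution in $\eta$ alone. It suffices to prove $K=\kappa$. Indeed, $I_{ab}-\mathcal G_{ab}[\kappa]$ is then harmonic and bounded in modulus by $S_{ab}$, so it vanishes.

*2) Horizontal integrals:* Let
$$U_\alpha(\eta)=\int I_{ab}\,d\xi,\qquad U^*_\alpha(\eta)=\int\mathcal G_{ab}[\kappa]\,d\xi,\qquad W_\alpha=U_\alpha-U_\alpha^* .$$
The Green kernel integrates in $\xi$ to $\min(\eta,\operatorname{Im}\zeta)$, and $\int w_{ab}\,d\xi=4\alpha/(\alpha^2+4\eta^2)$. Thus
$$\int\mathcal G_{ab}[k]\,d\xi=\int_0^\infty\min(\eta,t)\,\frac{4\alpha\,k(t)}{\alpha^2+4t^2}\,dt. \tag{D.2}$$
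Taking $k=1$ shows that $U_\alpha$, $U^*_\alpha$ and $W_\alpha$ are $O(\log(1+\eta))$, both at zero and at infinity.

Fix a smooth even function $\chi$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$, and put $\chi_N=\chi(\cdot/N)$. Test (D.1) against $\varphi(\eta)\chi_L(\xi)$ and let $L\to\infty$. The integrals $\int w_{ab}\chi_L\,d\xi$ converge locally uniformly with all their derivatives, so $U_\alpha''=-4\alpha K/(\alpha^2+4\eta^2)$. Therefore
$$W_1''=\frac{4(\kappa-K)}{1+4\eta^2},\qquad W_\alpha''=m_\alpha W_1'',\qquad m_\alpha=\alpha+\frac{\alpha(1-\alpha^2)}{\alpha^2+4\eta^2}. \tag{D.3}$$

*3) Use of the constant in (8):* Let $\alpha=a_2-a_1$, $\beta=a_3-a_2$, and $c_0=\sum^\pm(b-a)c(b-a)$. Test (8) against $\chi_N'(\eta)\chi_L(\xi)/z$ and take real parts. As $L\to\infty$, the right side tends to $c_0/2$, because $\int\operatorname{Im}(1/z)\,d\xi=-\pi$ and $\int_0^\infty\chi_N'=-1$.

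With $q_{ab}(z)=z-a-b+ab/z$, the left side is
$$-\sum\nolimits^\pm\int I_{ab}\Big[\operatorname{Re}q_{ab}'\;\chi_N'\chi_L+\tfrac12\operatorname{Im}q_{ab}\;\chi_N''\chi_L+\tfrac12\operatorname{Re}q_{ab}\;\chi_N'\chi_L'\Big]d^2z .$$
The last term in brackets is bounded uniformly in $L$ and supported in $|\xi|\ge L$, so its contribution tends to zero. In the other two terms, $\operatorname{Re}q_{ab}'=1+O(N^{-2})$ and $\operatorname{Im}q_{ab}=\eta+O(N^{-1})$. It follows that
$$\int_0^\infty(U_\alpha+U_\beta-U_{\alpha+\beta})\,(\eta\chi_N)''\,d\eta=-c_0+O(N^{-2}\log N).$$

By (D.2), integration by parts and (7), $\int U^*_\alpha(\eta\chi_N)''\to-\alpha c(\alpha)$. Subtracting,
$$\int_0^\infty(W_\alpha+W_\beta-W_{\alpha+\beta})\,(\eta\chi_N)''\,d\eta\to0\qquad(N\to\infty). \tag{D.4}$$

*4) Uniqueness:* By (D.3), $\int W_\alpha\varphi''=\int W_1(m_\alpha\varphi)''$ for test functions $\varphi$ on $(0,\infty)$. This extends to $\varphi=\eta\chi_N$: since $W_\alpha$ and $W_1$ are $O(\eta)$, cutting off $\varphi$ at distance $\epsilon$ from zero changes each side by $O(\epsilon)$.

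Insert this in (D.4). The constant terms of $m_\alpha+m_\beta-m_{\alpha+\beta}$ cancel. In the remaining terms, removing $\chi_N$ costs $O(N^{-2}\log N)$. Hence
$$J(\alpha)=\alpha(1-\alpha^2)\int_0^\infty W_1(\eta)\Big(\frac{\eta}{\alpha^2+4\eta^2}\Big)''d\eta$$
satisfies $J(\alpha)+J(\beta)=J(\alpha+\beta)$. Since $J$ is continuous and $J(1)=0$, it vanishes identically.

Extend $W_1$ to an odd function on $\mathbb R$, and define the holomorphic function
$$F(z)=\int_{\mathbb R}\frac{W_1(t)}{(t-z)^3}\,dt,\qquad z\in\mathbb H.$$
One has $F(iy)=\int_0^\infty W_1(t)\big(t/(t^2+y^2)\big)''dt$. Since $J\equiv0$, this is zero for all positive $y\ne1/2$, and so $F\equiv0$.

Now $\frac2\pi\operatorname{Im}F$ is the second $\xi$-derivative of the Poisson integral of $W_1$. Passing to the real axis gives $W_1''=0$ in distributions. By (D.3), $K=\kappa$. ∎
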